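# A Short Proof of the Generalization Bound for Regularized Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning is often regularized by keeping every layer close to its pre-trained value. Li and Zhang (2021) bounded the generalization error of this method in terms of the layer-wise distances. Most of their proof controls the way Gaussian weight noise compounds across layers. We show that this compounding can be avoided. After each layer, we insert a *projection* that leaves every feasible network unchanged but caps the signal in a noisy one. The effect of the noise then follows from one variance identity, with no random matrix estimate and no exceptional event. The complete proof takes under a page, includes the PAC-Bayes step, and uses no concentration result beyond Hoeffding's lemma. It also replaces the factor $36\ln(4LHC_2)$ in the original bound by $1$.

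## 1 Introduction

A pre-trained network can have far more parameters than the target task has examples, so a guarantee for fine-tuning should reflect how little the weights move. Li and Zhang (2021) give such a guarantee when layer $i$ is confined to a Frobenius ball of radius $D_i$ around its initialization. Their complexity term involves $\sum_i D_i^2$, products of spectral norms, and the width of the network.

Their proof adds Gaussian noise to the weights, applies a PAC-Bayes theorem to the noisy network, and compares that network with the noiseless one. The comparison is the long part. Noise in one layer enlarges the signal, and a larger signal amplifies the noise in the next layer. To contain this feedback, they bound the spectral norms of all the noise matrices, account for the event that these bounds fail, and show that the resulting inflation of the layer norms is tolerable.

Our starting point is that the theorem concerns only feasible weights, so we may redefine the network at all other weights. We project the output of each layer onto a ball that no feasible network leaves. We then add the noise one layer at a time, from the bottom up. Each noise matrix acts on a single vector, which is independent of it and has bounded length, and the resulting error passes through noiseless layers only.

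Section 4 states the result, and Appendix A gives the complete proof. The contribution is twofold. First, the projection reduces the perturbation analysis to one displayed inequality. Second, the bound improves: it has no logarithm of the width, depth, or sample size, and it holds for every $\varepsilon>0$.

## 2 Related Work

The closest work is the proof of Li and Zhang (2021). It adapts the margin analysis of Neyshabur et al. (2018), and relies on the PAC-Bayes theorem of McAllester (1999) and a matrix tail bound from Tropp (2015). We keep its idea of comparing Gaussians centered at the pre-trained and fine-tuned weights.

Other ways of passing from a noisy network to a deterministic one include transportation (Miyaguchi, 2019), couplings of margins (Biggs and Guedj, 2022), and Hessian expansions for smooth networks (Ju et al., 2022). Lemire Paquin et al. (2026) bound the variance of a network under Gaussian weight noise layer by layer, as part of a derandomization based on smoothness. Thus second moments have been used in this setting before.

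A second line of work uses discretization. Arora et al. (2018) give a short derivation of the margin bound of Neyshabur et al., up to logarithmic factors, by truncating singular values. Wei and Ma (2020) build a spectral-norm cover in a similar way. Besides a perturbation estimate and a concentration inequality, this route needs a low-rank approximation, a rounding of its factors, and a count of the rounded matrices. Our proof needs none of these three steps.

Several of our ingredients are borrowed. Changing one layer at a time is a standard device, used for example by Long and Sedghi (2020). Our last step is the usual PAC-Bayes argument with a fixed temperature (Catoni, 2007; see Alquier, 2024), written out for two Gaussians. Clipping at a level that the original network respects appears in Shamir (2026), where it keeps a cover finite. What we add is the use of such a projection to stop weight noise from compounding.

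## 3 Preliminaries

**Problem setup.** The training examples $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from a distribution $\mathcal P$. For weights $W=(W_1,\dots,W_L)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, the network is
$$
f_W(x)=\psi_L\big(W_L\,\psi_{L-1}(\cdots\psi_1(W_1x)\cdots)\big).
$$
Let $H=\max_{0\le i\le L}d_i$. For a measurable loss $\ell$, the expected and empirical losses are
$$
\mathcal L(f_W)=\mathbb E_{(x,y)\sim\mathcal P}\,\ell(f_W(x),y),\qquad
\hat{\mathcal L}(f_W)=\frac1n\sum_{k=1}^n\ell(f_W(x_k),y_k).
$$
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Three conventions are carried over from the proof of Li and Zhang: each $\psi_i$ is $1$-Lipschitz, $\psi_i(0)=0$, and a loss bounded by $C_2$ has values in $[0,C_2]$.

**Regularized fine-tuning.** The pre-trained weights $W^{(s)}$ do not depend on the training examples. We call $W$ *feasible* if
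$$
\|W_i-W_i^{(s)}\|_F\le D_i\qquad\text{for } i=1,\dots,L.
$$
The fine-tuned model $\hat W$ minimizes $\hat{\mathcal L}(f_W)$ over feasible $W$.

## 4 Our Approach

We prove a bound for all feasible weights at once. The original bound for $\hat W$ then follows by comparing terms.

**Theorem 4.1 (Generalization bound for fine-tuning).** *Let $B_1,\dots,B_L,C_1,C_2>0$. Assume that $\|W_i^{(s)}\|\le B_i$ for all $i$ and that $\|x\|\le C_1$ for all inputs. Assume that $\ell$ is $1$-Lipschitz in its first argument and that $\ell(f_W(x),y)\in[0,C_2]$ for all feasible $W$ and all $(x,y)$. Fix $\varepsilon>0$ and $\delta\in(0,1)$, and set*
$$
\alpha=\sum_{i=1}^L\prod_{j\ne i}(B_j+D_j),\qquad
K=\frac{C_1^2H\alpha^2}{\varepsilon^2}\sum_{i=1}^LD_i^2 .
$$
*With probability at least $1-\delta$, every feasible $W$ satisfies*
$$
\mathcal L(f_W)\le\hat{\mathcal L}(f_W)+\varepsilon+C_2\sqrt{\frac{K+\frac12\ln\frac1\delta}{n}}. \tag{1}
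$$
*In particular, whenever the factor $36\ln(4LHC_2)$ is at least $1$, on the same event*
$$
\mathcal L(f_{\hat W})\le\hat{\mathcal L}(f_{\hat W})+\varepsilon+C_2\sqrt{\frac{36\ln(4LHC_2)\,K+3\ln\frac n\delta+8}{n}}. \tag{2}
$$

*Relation to prior works.* Inequality (2) is the bound of Li and Zhang, with their constants. They state it with probability $1-2\delta$, for $B_i>1$, $C_1\ge1$ and small $\varepsilon$.

The condition on the logarithm holds as soon as $LHC_2\ge0.26$. Their statement omits it, but their proof presupposes more. There, $\ln(4LHC_2)$ serves as an upper bound for $\ln(2LH/\delta^\star)$ with $\delta^\star$ a probability, which requires $C_2\ge1/2$. Some condition is necessary, since Appendix B shows that (2) is false at $LHC_2=0.25$. Inequality (1) needs no such condition.

**What the projection removes.** The table compares the two proofs. Here $U_i$ is the noise added to layer $i$, and $\sigma^2$ is its entrywise variance.

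| Task | Li and Zhang (2021) | This paper |
|---|---|---|
| Measuring the noise | Matrix tail bound and a union bound over layers | $\mathbb E\lVert U_iz\rVert^2=\sigma^2d_i\lVert z\rVert^2$ |
| Handling large noise | An auxiliary failure probability, which must be tuned | Not needed |
| Controlling compounding | A recursion with inflated norms, then an estimate to undo the inflation | Prevented by the projection |
| Changing measure | McAllester's theorem and a KL computation | A substitution and Jensen's inequality |

The variance identity alone would not remove the third task. Without the projection, each noisy layer contributes a factor $\sqrt{(B_j+D_j)^2+\sigma^2H}$ in place of $B_j+D_j$. One must then restrict $\sigma$ and estimate the product of these factors.

## 5 Conclusion

The generalization bound for regularized fine-tuning follows from a projection, a variance identity, and a shift of a Gaussian density. The spectral norms of the noise matrices play no role, which is why the logarithm of the width and depth disappears. The polynomial dependence on the width and the products of spectral norms are the same as in the original bound.

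## Appendix A. Proof of Theorem 4.1

**Background.** We use the inequalities of Jensen and Markov, the fact that Euclidean projection onto a closed ball is $1$-Lipschitz, and the following lemma.

**Lemma A.1 (Hoeffding, 1963).** *If a random variable $X$ takes values in $[0,C]$, then $\mathbb E\,e^{t(\mathbb EX-X)}\le e^{t^2C^2/8}$ for all real $t$.*

*Proof of Theorem 4.1.* Put $M_i=B_i+D_i$, so that $\|W_i\|\le M_i$ for feasible $W$.

**Step 1: Project each layer.** Let $r_0=C_1$ and $r_i=M_ir_{i-1}$. Let $\pi_i$ be the projection onto the ball of radius $r_i$ around the origin of $\mathbb R^{d_i}$. For *arbitrary* weights $V$, define
$$
z_0=x,\qquad z_i=\pi_i\big(\psi_i(V_iz_{i-1})\big).
$$
Then $\|z_i\|\le r_i$, whatever $V$ is. Let $g_V(x,y)$ be $\ell(z_L,y)$ truncated to $[0,C_2]$, which is still $1$-Lipschitz in $z_L$, and let
$$
G(V)=\mathbb E_{(x,y)\sim\mathcal P}\,g_V(x,y)-\frac1n\sum_{k=1}^ng_V(x_k,y_k).
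$$
If $W$ is feasible, then $\|\psi_i(W_iz_{i-1})\|\le M_ir_{i-1}=r_i$. So neither the projections nor the truncation change anything, and $G(W)=\mathcal L(f_W)-\hat{\mathcal L}(f_W)$.

**Step 2: Add noise from the bottom up.** Let $U=(U_1,\dots,U_L)$ have independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma=\varepsilon/(2C_1\alpha\sqrt H)$. For a fixed vector $z$, each of the $d_i$ coordinates of $U_iz$ has mean zero and variance $\sigma^2\|z\|^2$. Hence $\mathbb E\|U_iz\|\le\sigma\sqrt H\,\|z\|$.

Fix a feasible $W$ and an example $(x,y)$. For $0\le i\le L$, let
$$
V^i=(W_1+U_1,\dots,W_i+U_i,\,W_{i+1},\dots,W_L).
$$
The projected networks with weights $V^{i-1}$ and $V^i$ feed the same vector $z_{i-1}$ into layer $i$. This vector is independent of $U_i$ and has norm at most $r_{i-1}$. The two networks also share each layer $j>i$, which is noiseless and hence $M_j$-Lipschitz. Therefore
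$$
\mathbb E_U\big|g_{V^i}(x,y)-g_{V^{i-1}}(x,y)\big|
\le\Big(\prod_{j>i}M_j\Big)\,\mathbb E_U\|U_iz_{i-1}\|
\le\sigma\sqrt H\,C_1\prod_{j\ne i}M_j .
$$
Summing over $i$ gives $\mathbb E_U|g_{W+U}(x,y)-g_W(x,y)|\le\sigma\sqrt H\,C_1\alpha=\varepsilon/2$. We apply this to both terms of $G$. For every training set and every feasible $W$, we obtain
$$
\mathbb E_U\,G(W+U)\ge G(W)-\varepsilon. \tag{3}
$$

**Step 3: Shift the Gaussian.** Fix $\lambda>0$ and let $Z=\mathbb E_U\,e^{\lambda G(W^{(s)}+U)}$, a function of the training set alone. For fixed $V$, apply Lemma A.1 with $t=\lambda/n$ to each of the $n$ independent examples. This shows that $e^{\lambda G(V)}$ has mean at most $e^{\lambda^2C_2^2/(8n)}$. By Fubini's theorem, so does $Z$. By Markov's inequality, with probability at least $1-\delta$,
$$
\ln Z\le\frac{\lambda^2C_2^2}{8n}+\ln\frac1\delta. \tag{4}
$$

Now take any feasible $W$, and regard $\Delta=W-W^{(s)}$ and $U$ as vectors. Then $\|\Delta\|^2/(2\sigma^2)\le\sum_iD_i^2/(2\sigma^2)=2K$. Substitute $u\mapsto u+\Delta$ in the Gaussian integral defining $Z$, then use Jensen's inequality, $\mathbb E_U\langle U,\Delta\rangle=0$ and (3):
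$$
\ln Z=\ln\mathbb E_U\exp\Big(\lambda G(W+U)-\frac{\langle U,\Delta\rangle}{\sigma^2}-\frac{\|\Delta\|^2}{2\sigma^2}\Big)
\ge\lambda\big(G(W)-\varepsilon\big)-2K .
$$
Thus, on the event (4), every feasible $W$ satisfies
$$
G(W)\le\varepsilon+\frac{2K+\ln(1/\delta)}{\lambda}+\frac{\lambda C_2^2}{8n}.
$$
The choice $\lambda=\sqrt{8n\,(2K+\ln(1/\delta))}\,/\,C_2$ does not depend on the data and gives (1). Inequality (2) follows because $\hat W$ is feasible and $\frac12\ln\frac1\delta\le3\ln\frac n\delta+8$. ∎

## Appendix B. The Logarithmic Factor in the Original Bound

We show that (2) cannot hold for all values of $C_2$. If $LHC_2<1/4$ and some $D_i>0$, the expression under its square root is negative for small $\varepsilon$. At $LHC_2=1/4$ the bound is well defined, but the following example violates it.

**Construction.** Take $L=1$, $d_0=1$, $H=d_1=2000$ and $n=1000$. Let $W^{(s)}=0$, $B_1=2$, $C_1=D_1=1$ and $C_2=1/(4H)$. The input is always $x=1$, and the label is uniform on $\{1,\dots,H\}$. The activation truncates each coordinate to $[0,C_2]$. The loss is $\ell(v,y)=C_2-v_y$, which is convex, $1$-Lipschitz, and lies in $[0,C_2]$ on all network outputs.

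Let $\hat W\in\mathbb R^{H\times1}$ equal $C_2$ at the labels seen in training and $0$ elsewhere. It is feasible because $C_2\sqrt n<1$, and it is a minimizer because its empirical loss is zero. At least half of the labels are unseen, so $\mathcal L(f_{\hat W})\ge C_2/2$. For $\delta=0.01$ and any $\varepsilon\le C_2/4$, however, the right side of (2) is at most
$$
\frac{C_2}{4}+C_2\sqrt{\frac{3\ln(10^5)+8}{1000}}<0.46\,C_2 .
$$
So (2) fails for every training set.

**Remark.** By continuity, the example with $\varepsilon=C_2/4$ still violates (2) when $LHC_2$ is slightly above $1/4$. Theorem 4.1 proves (2) for all $LHC_2\ge e^{1/36}/4\approx0.257$. We do not locate the exact threshold between these two values. Inequality (1) holds on both sides of it.
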